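# Optimal Strategy with a Limited Number of Sessions — The Price of Being Nonparametric in the Lob-Pass Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who learns in a few long sessions has to fix each session before seeing any of its outcomes. We determine what this costs in the nonparametric lob-pass problem of Hiraoka and Amari, where the winning probabilities are unknown functions of the player's past lob rate. We assume their monotone, concavity and matching conditions, fixed and sufficiently wide bounds on the slopes and second derivatives, and a known, large number $T$ of trials.

With $N$ sessions of adaptively chosen lengths, $3\le N\le\log T$, the minimax cumulative loss is of order $NT^{1/(N-6/25)}$, whereas it is of order $NT^{1/N}$ for linear curves. The constants depend on neither $N$ nor $T$. In this range the ratio of the two losses therefore diverges if and only if $N=o(\sqrt{\log T})$. If every session must spread its lobs evenly at a single rate, as in the strategy of Hiraoka and Amari, the order is $NT^{1/(N-8/5)}$ for $5\le N\le\log T$, up to a factor $\log T$.

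*Index Terms*—lob-pass problem, batched bandit, minimax lower bound, nonparametric estimation, stochastic approximation.

## I Introduction

The value of a trial in an unknown environment depends on how well the trial is placed. When the environment has finitely many parameters, observations far from the optimum can be extrapolated to it. When it contains unknown functions, precise information is available only near the optimum, whose position is itself unknown. The difference between the two situations should therefore depend on how often the player may revise his plan.

We study this question in the lob-pass problem of Abe and Takeuchi [1]. A tennis player chooses a lob or a pass and wins with probability $f_L(s)$ or $f_P(s)$, where $s$ is the fraction of lobs among his past shots. For linear curves under a matching condition, logarithmic loss was obtained by Kilian, Lang and Pearlmutter [2]; see also [3].

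Hiraoka and Amari [4] introduced the nonparametric problem. Their strategy divides $t$ trials into about $t^\epsilon$ sessions, each played at one lob rate, and they bound its loss by $O(t^\epsilon)$. They also found that the efficient Fisher information vanishes at every state except the optimal one. From this they argued that the nonparametric loss is of larger order than the parametric loss.

The exceptional state matters, because an adaptive player can approach it. In ordinary root finding, stochastic approximation has logarithmic cumulative squared error [5], and two stages of sampling can estimate a root at the parametric rate when their cumulative cost is disregarded [6]. Limits on adaptivity have been studied for bandits [7], [8], including nonparametric contextual bandits [9]. The lower bound of [8] for adaptively chosen batch lengths loses a factor polynomial in the number of batches. The closest rate known to us is $T^{1/N}$ for parametric pricing with $N-1$ price changes [10]. Our linear case is its counterpart and serves for comparison.

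The present paper finds the order of the minimax loss for every number $N\le\log T$ of sessions, under the conditions of [4] with sufficiently wide uniform bounds on the derivatives. For $N\ge3$ it is $NT^{1/(N-6/25)}$. Thus not knowing the form of the curves costs $6/25$ of a session. The separation proposed in [4] holds when $N$ is small compared with $\sqrt{\log T}$, and it disappears when $N$ is at least of that order.

We also treat the single-rate sessions used in [4]. The opponent's state follows a change of rate with a delay, and the trials made during the delay reveal the slope of the curves. The best use of them gives the exponent $1/(N-8/5)$ for $N\ge5$. In this case our upper and lower bounds differ by a factor $\log T$.

Our strategies know $T$ and the bounds on the derivatives. The lower bounds allow this knowledge, as well as randomization and session lengths that depend on earlier sessions. No theorem of [4] is used in the proofs.

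## II Statement of the problem

At trial $t=1,\dots,T$ the player chooses a lob ($x_t=1$) or a pass ($x_t=0$). The state is

$$s_t=\frac1{t-1}\sum_{i<t}x_i\quad(t\ge2),\qquad s_1=\frac12. \tag{1}$$

Given the past, the outcome $z_t\in\{0,1\}$ has mean $w(x_t,s_t)$, where

$$w(r,s)=rf_L(s)+(1-r)f_P(s).$$

Put $w^*(s)=w(s,s)$ and $F=f_P-f_L$. The conditions of [4] are the following.

**Condition 1 (smoothness, monotonicity and nontriviality)** *The curves are $C^2$ on $[0,1]$, with $f_L'<0<f_P'$ and $F(0)<0<F(1)$.*

**Condition 2 (concavity)** *$f_L''\le0$ and $f_P''\le0$.*

**Condition 3 (matching)** *The zero $\theta$ of $F$ maximizes $w^*$.*

The cumulative loss is

$$L_T=Tw^*(\theta)-E\sum_{t=1}^Tz_t. \tag{2}$$

Let $\mathcal C_B$ consist of the pairs of curves satisfying these conditions and

$$1/B\le -f_L',\ f_P'\le B,\qquad |f_L''|,\ |f_P''|\le B. \tag{3}$$

Every pair satisfying Conditions 1–3 belongs to some $\mathcal C_B$. The loss is essentially quadratic in the distance from $\theta$, a fact already exploited in [4]. We need it in the following form.

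**Theorem 1** *Put $Q=\sum_{t\le T}(s_t-\theta)^2$. For every pair in $\mathcal C_B$ and every strategy,*

$$\frac{\min F'}2EQ-\frac{\max F'}2(1+\log T)\le L_T\le\frac{3B}2E\left[Q+T(s_{T+1}-\theta)^2\right]. \tag{4}$$

*Proof:* Let $\Phi(s)=\int_\theta^sF$ and $H=w^*+\Phi$. Since $s_{t+1}-s_t=(x_t-s_t)/t$, Taylor's theorem gives

$$t\{\Phi(s_{t+1})-\Phi(s_t)\}=(x_t-s_t)F(s_t)+r_t,\qquad 0\le r_t\le\frac{\max F'}{2t}.$$

Use $w(x,s)=w^*(s)-(x-s)F(s)$ and sum by parts. Then

$$L_T=E\Big[\sum_{t\le T}\{H(\theta)-H(s_t)\}+T\Phi(s_{T+1})-\sum_{t\le T}r_t\Big].$$

Here $H'=sf_L'+(1-s)f_P'$ vanishes at $\theta$ by Condition 3. Moreover $-3B\le H''\le-\min F'$ and $0\le\Phi(s)\le B(s-\theta)^2$. This proves (4). □

The equation $H'(\theta)=0$ says that $\theta=f_P'(\theta)/F'(\theta)$. Hence, with $\eta=1/(8B^2)$,

$$4\eta\le\theta\le1-4\eta,\qquad 2/B\le F'\le2B,\qquad |F''|\le B. \tag{5}$$

A strategy with $N$ *sessions* has end times $0=t_0\le t_1\le\dots\le t_N=T$. Before session $n$ the player chooses $t_n$ and all the actions $x_t$, $t_{n-1}<t\le t_n$. He may use the outcomes of the earlier sessions and private randomization.

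A session is *steady*, with rate $R_n\in[0,1]$, if for every $k$ the number of lobs in its first $k$ trials is within 1 of $kR_n$. The sessions in [4] are steady. Writing $S_n=s_{t_{n-1}+1}$, we have in a steady session

$$s_{t+1}=R_n+\frac{t_{n-1}(S_n-R_n)+\zeta_t}{t},\qquad|\zeta_t|\le1\qquad(t_{n-1}\le t\le t_n,\ t\ge1). \tag{6}$$

Let $L_T^*(N)$ be the infimum of $\sup_{\mathcal C_B}L_T$ over strategies with $N$ sessions. Define $L_T^{\rm lin}(N)$ by admitting only the linear pairs in $\mathcal C_B$, and $L_T^{\rm st}(N)$ by admitting only steady sessions. The exponents are given by the following table.

| $N$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\nu_N$ | $1$ | $9/5$ | $69/25$ | $94/25$ | $N-6/25$ |
| $\mu_N$ | $1$ | $1$ | $9/5$ | $37/15$ | $N-8/5$ |

**Theorem 2** *There are absolute constants $B_0,T_0,c>0$ such that the following hold for $B\ge B_0$.*

*(i) For $T\ge T_0$ and $1\le N\le\log T$,*

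$$L_T^*(N)\ge cNT^{1/\nu_N},\qquad L_T^{\rm lin}(N)\ge cNT^{1/N},\qquad L_T^{\rm st}(N)\ge cNT^{1/\mu_N}. \tag{7}$$

*(ii) For each $T$, let a strategy with $N=N(T)\le\log T$ sessions be given, and let $0<\omega_T\to0$. Then one fixed pair in $\mathcal C_B$ has $L_T\ge\omega_TNT^{1/\nu_N}$ for infinitely many $T$. If the sessions are steady, $\nu_N$ can be replaced by $\mu_N$.*

The proof is in Appendix B. The following calculation explains the number $6/25$.

Suppose that the player can afford a loss $q$ and knows $\theta$ to accuracy $\delta$. His next session can have about $\tau=q/\delta^2$ trials, of which about $\tau h/\delta$ lie within $h<\delta$ of $\theta$. A change of the curves of width $h$ and height $h^2$ goes unnoticed when $\tau h^5\le\delta$. Starting from $\delta=1$, the successive accuracies are $q^{-2/5}$ and $q^{-22/25}$. The first three sessions thus have lengths at most about $q$, $q^{9/5}$ and $q^{69/25}$. Each further session multiplies the length by at most about $q$.

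## III Optimal strategy

The lower bounds are attained as follows.

**Theorem 3** *For every $B$ there is a constant $C$ such that, for $1\le N\le\log T$,*

$$L_T^*(N)\le CNT^{1/\nu_N},\qquad L_T^{\rm lin}(N)\le CNT^{1/N},\qquad L_T^{\rm st}(N)\le CNT^{1/\mu_N}\log T. \tag{8}$$

For $N\ge2$, the difference $1/\nu_N-1/N$ is of order $N^{-2}$. Theorems 2 and 3 therefore have two consequences.

**Corollary** *Fix $B\ge B_0$ and let $T\to\infty$.*

*(i) For $2\le N(T)\le\log T$, the ratio $L_T^*(N)/L_T^{\rm lin}(N)$ tends to infinity if and only if $N=o(\sqrt{\log T})$.*

*(ii) For $0<\epsilon<5/9$, the least fixed $N$ with $L_T^*(N)=O(T^\epsilon)$ is $\lceil1/\epsilon+6/25\rceil$.*

Our main strategy uses two sessions to interpolate $F$ on a grid and then takes one Newton step per session. Since $L_T\le T$, we may assume $N\ge2$. The constants $K$ and $A$ below depend only on $B$. First $K$, and then $A$, is taken sufficiently large. Put

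$$\rho=AT^{1/\nu_N},\quad \delta_0=1,\quad\delta_1=\rho^{-2/5},\quad\delta_2=\rho^{-22/25},\quad\delta_n=\rho^{-1/2}\delta_{n-1}\ \ (n\ge3). \tag{9}$$

Each session $n<N$ produces an estimate $\hat\theta_n$, starting from $\hat\theta_0=1/2$. Play stops whenever trial $T$ is reached.

**Measurements:** To aim at a target $a\in[\eta,1-\eta]$, the player lobs at trial $t+1$ exactly when $D_t=\sum_{i\le t}x_i-at$ is negative. He *moves* until $|D_t|\le1$, and afterwards he *holds* the target.

A *pair* is a lob immediately followed by a pass. Its *score* is the outcome of the pass minus that of the lob. A *measurement of size $m$* moves to $a$, holds until $m$ pairs have been played, and returns their average score $\hat F(a)$. The actions do not depend on the outcomes, so any list of measurements forms one session.

**The first two sessions ($n\le2$, $n<N$):** Put

$$\lambda=(\rho\delta_{n-1}^2)^{-1/5},\qquad h(a)=\lambda(\delta_{n-1}+|a-\hat\theta_{n-1}|). \tag{10}$$

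Then $\lambda\le\rho^{-1/25}$ and $(\lambda\delta_{n-1})^2=\delta_n$. The targets are the points

$$\hat\theta_{n-1}\pm\delta_{n-1}\{(1+\lambda)^j-1\},\qquad j=0,1,\dots,$$

that lie in $[\eta,1-\eta]$. The gap from a target $a$ to the next one outward is $h(a)$. The measurement at $a$ has size $\lceil Nh(a)^{-4}\rceil$.

Moving becomes expensive as time passes, so the distant targets are visited first. Shell $i\ge0$ consists of the targets with

$$2^i\le1+|a-\hat\theta_{n-1}|/\delta_{n-1}<2^{i+1}.$$

The shells are visited in decreasing order of $i$, each from left to right. Interpolate $\hat F$ linearly between the targets, take a minimizer of $|\hat F|$, and project it onto $[4\eta,1-4\eta]$. This is $\hat\theta_n$.

**The $n$-th session ($3\le n<N$):** Measure at the two targets $\hat\theta_{n-1}\pm\delta_{n-1}$, each with size $m_n=\lceil K\rho/\delta_{n-1}^2\rceil$. Let $\bar F$ be the mean of the two results. Let $\hat b$ be their difference quotient, projected onto $[2/B,2B]$. The estimate $\hat\theta_n$ is the projection of $\hat\theta_{n-1}-\bar F/\hat b$ onto

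$$I=[\hat\theta_2-\rho^{-3/4},\ \hat\theta_2+\rho^{-3/4}]\cap[4\eta,1-4\eta].$$

**The last session:** Move to $\hat\theta_{N-1}$ and hold it.

**Linear curves:** Use the two-target session for every $n<N$, with $\rho=AT^{1/N}$, $\delta_n=\eta\rho^{-n/2}$ and $I=[4\eta,1-4\eta]$.

**Steady sessions:** Here we may assume $N\ge3$. In place of (9), put $\rho=AT^{1/\mu_N}$ and

$$g_3=\rho^{-1/3},\qquad g_4=\rho^{-7/15},\qquad g_n=\rho^{-1/2}\ \ (n\ge5),$$

$$\delta_1=\eta,\qquad\delta_2=K\rho^{-2/5},\qquad\delta_n=Kg_n\delta_{n-1}\ \ (n\ge3). \tag{11}$$

The scheduled end times and the rates are

$$t_1=\lceil\rho\log T\rceil,\qquad t_n=\lceil\delta_{n-1}^{-2}\rho\log T\rceil\ \ (n\ge2),$$

$$R_1=0,\qquad R_2=1-\eta,\qquad R_n=\hat\theta_{n-1}+2\delta_{n-1}\ \ (n\ge3).$$

As in [4], the player lobs whenever the session's lob count is below $R_n$ times its trial count. If a rate $R_n$, $n\ge3$, is undefined or outside $[\eta,1-\eta]$, he uses $1/2$. For $A\ge K^4$ we have $t_N\ge\rho^{\mu_N}K^{-2N}\ge T$, so the sessions cover the game.

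A *window* is an interval of trials in one session. Its *reading* $(\bar s,Y)$ consists of the average initial state and the average score of its pairs.

Session 2 is cut into $\lceil\rho^{1/5}\rceil$ windows of nearly equal length. The estimate $\hat\theta_2$ is a zero of the polygon joining their successive readings. For $3\le n<N$, put

$$d_n=\min(g_n,\delta_{n-2}),\qquad u_n=\lceil t_{n-1}\delta_{n-2}/d_n\rceil.$$

The estimate $\hat\theta_n$ is the zero of the line through the readings of the early window $(u_n,2u_n]$ and the late window $(t_n/2,t_n]$.

## IV Analysis of the strategy

In this section and Appendix A, $c$ and $C$ denote positive constants depending only on $B$. They do not depend on $A$, and their dependence on $K$ is displayed until $K$ is fixed. Write $e_n=\hat\theta_n-\theta$ and $b=F'(\theta)$.

Define the *cost* of a set of trials as

$$\sum_t(s_{t+1}-\theta)^2+\max_t\,t(s_{t+1}-\theta)^2.$$

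Cost is subadditive. By (4), it suffices to bound the expected cost of the whole game. A stretch that ends by time $\tau$ and stays within $d$ of $\theta$ costs at most $2\tau d^2$.

We first record three properties of measurements.

1. During a move, $|D_t|$ decreases by at least $\eta$ per trial. A move from $a'$ to $a$ beginning at time $t$ therefore takes at most $t|a-a'|/\eta+1$ trials. While holding, $|D_t|\le1$, so runs of equal actions have bounded length and $m$ pairs take at most $Cm$ trials. Hence a list of measurements with total size $m$ and bounded total distance between successive targets, begun at time $t$, ends by time $C(t+m)$.

2. The state $s_{t+1}$ is within $1/t$ of the segment between $a'$ and $a$ during the move, and within $1/t$ of $a$ while holding. We omit these rounding errors, since they affect the total cost by at most a factor 2 and an additive constant.

3. Given the earlier sessions, the scores are independent and bounded. A pair beginning at time $t$ has mean score $F(s_t)+O(1/t)$. A measurement thus has bias $O(m^{-1/2})$, and Hoeffding's inequality gives, conditionally on the earlier sessions,

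$$P(|\hat F(a)-F(a)|>y)\le Ce^{-cmy^2}. \tag{12}$$

The accuracy of the grid sessions is given by the next lemma, which is proved in Appendix A.

**Lemma 1** *For a grid session $n\in\{1,2\}$ and $y\ge1$, conditionally on the earlier sessions,*

$$P\left\{|e_n|>Cy\,\delta_n(1+|e_{n-1}|/\delta_{n-1})^2\right\}\le Ce^{-cNy^2}+\rho^{-2N}. \tag{13}$$

**Lemma 2** *The main strategy has expected cost at most $CN\rho$. So does its variant for linear curves, when the curves are linear.*

*Proof:* Integrating (13) gives first $Ee_1^4\le C\delta_1^4$ and then $Ee_2^2\le C\delta_2^2$.

If $N\ge4$, let $\mathcal G$ be the event $\theta\in I$. Otherwise let it be the whole space. Apply (13) twice with $y=C\sqrt{\log\rho}$. Outside an event of probability $C\rho^{-N}\le C/T$,

$$|e_2|\le C\delta_2(\log\rho)^{3/2}\le\rho^{-3/4}.$$

The cost never exceeds $2T$, so the complement of $\mathcal G$ contributes at most $C$.

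Consider a Newton step, and abbreviate $e=e_{n-1}$ and $\delta=\delta_{n-1}$. Let $\varepsilon$ be the sum of the absolute errors of its two measurements. Taylor's theorem gives

$$|\bar F-be|\le C(e^2+\delta^2)+\varepsilon,\qquad|\hat b-b|\le C(|e|+\delta)+\varepsilon/\delta.$$

On $\mathcal G$ the projection does not increase the error, so

$$|e_n|\le C(e^2+\delta^2)+C\varepsilon(1+|e|/\delta). \tag{14}$$

On this event $e^2+\delta^2\le5\rho^{-3/2}$. By (12), the conditional mean of $e_n^2$ is therefore at most

$$C(e^2+\delta^2)\Big(\rho^{-3/2}+\frac1{K\rho}\Big)\le\frac{e^2+\delta^2}{2\rho},$$

provided $K$ and $A$ are large. Fix such a $K$. Then $V_n=E[e_n^2;\mathcal G]/\delta_n^2$ satisfies $V_n\le(V_{n-1}+1)/2$ for $n\ge3$. Hence

$$E[e_n^2;\mathcal G]\le C\delta_n^2\qquad(n<N). \tag{15}$$

We now add the costs. In a grid session, shell $i$ has at most $C/\lambda$ targets, with total size at most

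$$CN\lambda^{-5}(2^i\delta_{n-1})^{-4}=CN\rho\,\delta_{n-1}^{-2}16^{-i}.$$

The total distance travelled in the session is bounded. So shell $i$ is finished by time $C(t_{n-1}+N\rho\delta_{n-1}^{-2}16^{-i})$.

During shell $i$, including the move into it, the state is within $C2^i\delta_{n-1}$ of $\hat\theta_{n-1}$. This also holds for the outermost shell, for which $2^i\delta_{n-1}$ is of order 1. Apply $(s-\theta)^2\le2(s-\hat\theta_{n-1})^2+2e_{n-1}^2$ and sum over the shells. The session costs at most

$$C(t_{n-1}+N\rho+t_ne_{n-1}^2).$$

Moreover $t_n\le\tau_n:=CN\rho/\delta_{n-1}^2$ for $n=1,2$. Thus each grid session has expected cost at most $CN\rho$.

For the Newton sessions, $t_n\le\tau_n:=C(\tau_{n-1}+m_n)$. Put $W_n=\tau_n\delta_{n-1}^2$. For large $A$,

$$W_1,W_2\le CN\rho,\qquad W_n\le\tfrac12W_{n-1}+C\rho\quad(n\ge3),$$

so that $\sum_{n<N}W_n\le CN\rho$.

The first move of Newton session $n$ ends by time $C\tau_{n-1}$ and stays within $|e_{n-2}|+|e_{n-1}|+\delta_{n-2}$ of $\theta$. The rest of the session stays within $|e_{n-1}|+\delta_{n-1}$. By (15), its expected cost on $\mathcal G$ is at most $C(W_{n-1}+W_n)$. Likewise the last session contributes at most $C(W_{N-1}+T\delta_{N-1}^2)$, and

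$$T\delta_{N-1}^2=T\rho^{1-\nu_N}\le\rho.$$

This proves the first assertion.

For linear curves $\theta\in I$ always holds, and the first term in (14) is absent. The recursions for $V_n$ and $W_n$ then hold from $n=1$, with $V_0\le\eta^{-2}$ and $W_0=0$. Again $T\delta_{N-1}^2\le\rho$, and the same summation applies. □

**Lemma 3** *The strategy with steady sessions has expected cost at most $CN\rho\log T$.*

*Proof:* Each window used has at least $cu$ pairs, where $u$ is its length. By Hoeffding's inequality, outside an event of probability $1/T$, every reading $Y$ differs by at most $C\sqrt{(\log T)/u}$ from the average of $F(s_t)$ over its pairs. The exceptional event contributes at most 2 to the expected cost. We work outside it.

By (6), session 2 takes the state from 0 to at least $1-2\eta$. Its windows have length at least $c\rho^{4/5}\log T$, and the state varies by at most $C\rho^{-1/5}$ in each. The polygon is thus within $C\rho^{-2/5}$ of the graph of $F$. It has a zero, and $|e_2|\le\delta_2$ when $K$ is large.

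We show by induction that, at the start of session $n\ge3$,

$$|e_{n-1}|\le\delta_{n-1},\qquad\delta_{n-2}\le S_n-\theta\le\delta_{n-2}/\eta. \tag{16}$$

This holds for $n=3$. For large $A$ we have $d_3=g_3$, $d_4=g_4$ and $d_n=\delta_{n-2}$ for $n\ge5$. Substitution in (11) shows that $\delta_{n-1}/d_n\to0$ uniformly in $n$ as $A\to\infty$, and that

$$\sqrt{\delta_{n-2}/(\rho d_n)}\le\sqrt K\,g_n. \tag{17}$$

Assume (16). Since $t_{n-1}\delta_{n-2}\ge\rho$, the rounding term in (6) can be absorbed. Throughout the session,

$$\delta_{n-1}+\frac{t_{n-1}\delta_{n-2}}{4t}\le s_{t+1}-\theta\le3\delta_{n-1}+\frac{2t_{n-1}\delta_{n-2}}{\eta t}. \tag{18}$$

In the late window, and at the end of the session, the state therefore lies between $\theta+\delta_{n-1}$ and $\theta+4\delta_{n-1}$. This gives the second part of (16) for $n+1$. In the early window it lies between $\theta+cd_n$ and $\theta+Cd_n$.

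By Taylor's theorem and (17), the early and late readings satisfy

$$|Y_1-b(\bar s_1-\theta)|\le C\left(d_n^2+\sqrt{\delta_{n-2}d_n/\rho}\right)\le C\sqrt K\,g_nd_n,$$

$$|Y_2-b(\bar s_2-\theta)|\le C\left(\delta_{n-1}^2+\delta_{n-1}\rho^{-1/2}\right)\le Cg_n\delta_{n-1}.$$

As $\bar s_1-\bar s_2\ge cd_n$, the line through them has slope $b+O(\sqrt Kg_n)$. This is at least $b/2$ for large $A$. Its zero therefore satisfies

$$|e_n|\le C\sqrt K\,g_n\delta_{n-1}\le\delta_n$$

when $K\ge C^2$. The induction is complete.

By (18), session $n\ge3$ costs at most $C(t_n\delta_{n-1}^2+t_{n-1}\delta_{n-2}^2)\le C\rho\log T$. The first two sessions together cost at most $2t_2\le C\rho\log T$. □

Theorem 3 follows from Lemmas 2 and 3 and Theorem 1.

## V Conclusion

For a known horizon and the classes $\mathcal C_B$ with $B\ge B_0$, we have found the order of the minimax loss for every number of sessions up to $\log T$. The degeneracy of the Fisher information limits what the first two sessions can learn. The resulting deficit of $6/25$ of a session is never recovered, but its effect on the loss is bounded once $N$ is of order $\sqrt{\log T}$. With $\lfloor\log T\rfloor$ sessions the loss is logarithmic, as the root-finding results of [5] suggest.

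For steady sessions the exponent is determined, while a factor $\log T$ between the bounds remains open. So does the leading constant in either model.

## Appendices

### A

We prove Lemma 1. Condition on the earlier sessions and put $h_*=h(\theta)$. Then

$$h_*^2=\delta_n(1+|e_{n-1}|/\delta_{n-1})^2,\qquad|h(a)-h_*|\le\lambda|a-\theta|. \tag{19}$$

The gaps of the grid are at most $2\lambda$, so $\theta$ lies between its extreme targets. Consider the event that, at every target $a$,

$$|\hat F(a)-F(a)|\le yh_*^2+\frac{(a-\theta)^2}{2B}. \tag{20}$$

We bound its failure probability by (12). Write $u=|a-\theta|/h_*$.

The targets with $u\le1/(2\lambda)$ have $h_*/2\le h(a)\le3h_*/2$, and they are at least $h_*/2$ apart. Their total failure probability is at most

$$C\sum_a\exp\{-cN(y+u^2)^2\}\le Ce^{-cNy^2}.$$

Every other target has $h(a)\le3\lambda|a-\theta|$, and fails with probability at most $C\exp(-cN\lambda^{-4})$. There are at most $\rho$ targets, and $\lambda^{-4}\ge\rho^{4/25}$. Their total failure probability is thus at most $\rho^{-2N}$ for large $A$.

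Suppose that (20) holds. The grid cell containing a point $s$ has length at most $h(s)$. Linear interpolation therefore changes each of $F(s)$ and $(s-\theta)^2$ by at most $Ch(s)^2$. By (19), for small $\lambda$,

$$|\hat F(s)-F(s)|\le yh_*^2+\frac{(s-\theta)^2}{2B}+Ch(s)^2\le Cyh_*^2+\frac{|s-\theta|}B.$$

Hence $|\hat F(\theta)|\le Cyh_*^2$, whereas (5) gives $|\hat F(s)|\ge|s-\theta|/B-Cyh_*^2$. Every minimizer of $|\hat F|$ is thus within $Cyh_*^2$ of $\theta$. Projection does not increase this distance. □

### B

We prove Theorem 2 by averaging over a prior that does not depend on the strategy. It is then enough to consider deterministic strategies. Local perturbations are the classical source of nonparametric lower bounds [11]. Here we superpose several scales and bound the posterior after each individual history, which allows the session lengths to be random.

**The curves.** For $G\in C^2[0,1]$ and $0<\beta\le1/16$, put

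$$f_P=\tfrac12+\beta(sG-\alpha G^2),\qquad f_L=f_P-\beta G,\qquad\alpha=\tfrac54. \tag{21}$$

Then $F=\beta G$ and $w^*=\frac12-\alpha\beta G^2$, so the matching condition is automatic. For $G(s)=s-\frac12$,

$$f_P'=\beta(\tfrac34-\tfrac s2),\qquad f_L'=-\beta(\tfrac14+\tfrac s2),\qquad f_P''=f_L''=-\tfrac\beta2.$$

Hence there is an open $C^2$ ball $\mathcal U$ around $s-\frac12$, independent of $\beta$, on which the following hold: $|G|\le1$, $\frac12\le G'\le2$, the curves take values in $[\frac14,\frac34]$, and they belong to $\mathcal C_B$ for $B\ge B_0:=8/\beta$.

**The prior.** Let $\varphi$ be the centered cubic B-spline. It is $C^2$, positive on $(-2,2)$ and zero elsewhere, and it satisfies

$$\sum_j\varphi(x-j)=1,\qquad\sum_jj\varphi(x-j)=x. \tag{22}$$

For a number $q>1$ to be chosen, take the five scales

$$h=1,\quad q^{-1/5},\quad q^{-1/3},\quad q^{-11/25},\quad q^{-7/15}.$$

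Put $\psi_0=\kappa$ and $\psi_{h,j}(s)=\kappa h^2\varphi(s/h-j)$, omitting those that vanish identically on $[0,1]$. Fix $G_0\in\mathcal U$ and let

$$G=G_0+\xi_0\psi_0+\sum_{h,j}\xi_{h,j}\psi_{h,j}, \tag{23}$$

where $\xi$ is uniform on the cube $\Xi$ with coordinates in $[-1,1]$. The $C^2$ norm of $G-G_0$ is at most an absolute constant times $\kappa$. We take $\kappa\le1/10$ so small that $G\in\mathcal U$ for all $q$ and $\xi$.

For the linear problem we use instead $\alpha=1$ and $G=s-\frac12+\xi_0\psi_0$. Then (21) reads

$$f_P=\tfrac12+\beta\theta(s-\theta),\qquad f_L=\tfrac12-\beta(1-\theta)(s-\theta).$$

Probabilities and expectations now include the prior. Let $\mathcal F_n$ denote the history of the first $n$ sessions. The end time and all the states of session $n+1$ are determined by $\mathcal F_n$. Sessions after the $N$-th are regarded as empty.

**Lemma 4** *Fix a history $\mathcal F_n$ and a point $a$. Let $v$ be a linear combination of the functions $\psi$, with coefficient vector $\chi$, such that $v(a)\ne0$ and $\beta\sum_{t\le t_n}v(s_t)^2\le1$. Then, with an absolute constant $C$,*

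$$P(|a-\theta|\le\varepsilon,\ \xi\pm\chi\in\Xi\mid\mathcal F_n)\le C\varepsilon/|v(a)|. \tag{24}$$

*Proof:* The posterior density $p$ on $\Xi$ is proportional to the product of the probabilities of the observed outcomes. By (21), the logarithm of the $t$-th factor is a function of $G(s_t)$ whose second derivative is bounded in absolute value by $C\beta$.

Let $\Omega$ be the set of $\xi$ in (24). For $\xi\in\Omega$ and $0\le r\le1$,

$$p(\xi+r\chi)+p(\xi-r\chi)\ge2\sqrt{p(\xi+r\chi)p(\xi-r\chi)}\ge c\,p(\xi).$$

Integration over $\xi$ and $r$ gives

$$c\,P(\Omega\mid\mathcal F_n)\le\int_{-1}^1P(\Omega+r\chi\mid\mathcal F_n)\,dr.$$

On $\Omega$ we have $|G(a)|\le2\varepsilon$, and translation by $r\chi$ adds $rv(a)$ to $G(a)$. Each point therefore belongs to $\Omega+r\chi$ only for a set of $r$ of length at most $4\varepsilon/|v(a)|$. This bounds the integral. □

**A bound for all sessions.** Put $u=1/(\beta\kappa^2)$. By the maximal inequality for martingales, the event

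$$\mathcal D=\left\{P(|\xi_0|>\tfrac9{10}\mid\mathcal F_n)\le\tfrac12\text{ for all }n\right\}$$

has probability at least $4/5$.

Apply Lemma 4 with the constant function $v=\frac1{10}\{\beta(t_n+u)\}^{-1/2}$, whose coefficient is at most $1/10$. Whenever the inequality defining $\mathcal D$ holds at $n$, we obtain $P(|a-\theta|>cv\mid\mathcal F_n)\ge1/4$ for every $a$. Use this for each state of the next session. With an absolute constant $c$,

$$EQ\ge\frac c\beta\,E\left[\sum_{n=1}^N\Big(\frac{t_n+u}{t_{n-1}+u}-1\Big);\ \mathcal D\right]. \tag{25}$$

Since $x-1\ge\log x$, we can fix the absolute constant $\beta$ so small that $EQ\ge16\log(1+T/u)$. Theorem 1 bounds the average loss below by $\frac\beta4EQ-\beta(1+\log T)$. Thus, for $T\ge T_0(\kappa)$,

$$EQ\ge8(1+\log T),\qquad\text{average loss}\ge\beta\,EQ/8. \tag{26}$$

From now on, constants may depend on $\kappa$, but not on $q$, $N$, $T$ or the strategy.

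**The early sessions.** Use the prior (23), and suppose that $EQ\le q$. Write $X=O_p(r)$ if for every $\gamma>0$ there is a constant $C_\gamma$ with $P(X>C_\gamma r)\le\gamma$. In particular, $Q=O_p(q)$.

Say that $U(n,\delta)$ holds if for every $\gamma>0$ there is an event $\mathcal G$, of probability at least $1-\gamma$, such that

$$P(\mathcal G,\ |a-\theta|\le\varepsilon\mid\mathcal F_n)\le C_\gamma\varepsilon/\delta \tag{27}$$

for all histories, all $a$ and all $\varepsilon>0$. This implies $|a-\theta|^{-1}=O_p(\delta^{-1})$ for every $a$ determined by $\mathcal F_n$. The property $U(0,1)$ holds because $G(a)$ has density at most $1/(2\kappa)$.

**Lemma 5** *Assume $U(n-1,\delta)$, and let $h$ be one of the five scales.*

*(a) $t_n-t_{n-1}=O_p(q/\delta^2)$.*

*(b) If $t_n=O_p(\tau)$ and $\tau h^5\le\delta$, then $U(n,h^2)$ holds.*

*(c) If session $n$ is steady, $t_{n-1}=O_p(\tau)$, $\delta\le h$, $\tau h^4\le1$ and $q\tau h^6\le1$, then $U(n,h\delta)$ holds.*

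*Proof:* For (a), let $a$ be a median of the states in session $n$. It is determined by $\mathcal F_{n-1}$, and $Q\ge\frac12(t_n-t_{n-1})(a-\theta)^2$. This gives the assertion.

For (b) and (c) we use a common criterion. Let $\delta'\le h$. Suppose that each history $\mathcal F_n$ and each point $a$ determine a function

$$v_a=\sum_{|jh-a|\le6h}\chi_j\psi_{h,j},\qquad|\chi_j|\le10.$$

Suppose also that there is a random variable $1\le X=O_p(1)$ such that

$$|a-\theta|\le\delta'/X\quad\Longrightarrow\quad\sum_{t\le t_n}v_a(s_t)^2\le X\ \text{ and }\ |v_a(a)|\ge\delta'/X. \tag{28}$$

We claim that $U(n,\delta')$ then holds.

Let $\theta_h$ be the zero of (23) after the layer $h$ and all finer layers are deleted. It is independent of the layer $h$, and $|\theta-\theta_h|\le10\kappa h^2\le h$. The indices with $|jh-\theta|\le7h$ are among the at most 17 indices with $|jh-\theta_h|\le8h$. With probability at least $1-17\gamma$, all of them have $|\xi_{h,j}|\le1-\gamma$. Intersect this event with $\{X\le C_\gamma\}$ to obtain $\mathcal G$, of probability at least $1-18\gamma$.

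Fix a history, a point $a$ and $\varepsilon\le\delta'/C_\gamma$. Either the event in (27) is empty for this history, or (28) shows that

$$\sum_{t\le t_n}v_a(s_t)^2\le C_\gamma,\qquad|v_a(a)|\ge\delta'/C_\gamma.$$

In the latter case apply Lemma 4 to $\min(\gamma/10,C_\gamma^{-1/2})\,v_a$. Both translates of $\xi$ lie in $\Xi$ on the event in (27), so (27) follows with $\delta'$ in place of $\delta$. For larger $\varepsilon$ it is trivial. The claim is proved.

For (b), let $J$ count the times $t\le t_n$ with $|s_t-\theta|\le4h$. The states up to $t_n$ are determined by $\mathcal F_{n-1}$. Summing the bound $U(n-1,\delta)$ over them and using Markov's inequality gives

$$J=O_p(\tau h/\delta)=O_p(h^{-4}).$$

Take $v_a=\psi_{h,j}$ with $|jh-a|\le h/2$. Then $v_a(a)\ge ch^2$, and $\sum v_a(s_t)^2\le h^4J$ whenever $|a-\theta|\le h$. So (28) holds with $\delta'=h^2$.

For (c), we choose a perturbation that vanishes at the rate $R_n$. If $|a-R_n|\ge4h$, use the same function as in (b). Otherwise take $\chi_j=j-R_n/h$ for $|jh-a|\le6h$. By (22), this gives $v_a(s)=\kappa h(s-R_n)$ for $|s-a|\le4h$. In both cases,

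$$|v_a(a)|\ge ch\min(|a-R_n|,h),\qquad|v_a(s)|\le Ch\min(|s-R_n|,h). \tag{29}$$

By $U(n-1,\delta)$, we have $\delta/|R_n-\theta|=O_p(1)$. Since $\delta\le h$, the second conclusion in (28) holds with $\delta'=h\delta$ for any $X\ge C(1+\delta/|R_n-\theta|)$.

It remains to bound the sum in (28), uniformly in $a$. Put $m=t_{n-1}$. If $t_n<4m$, the sum is at most $Ch^4m=O_p(1)$. Otherwise, (6) gives, for $m\le t<2m$,

$$\tfrac14|S_n-R_n|\le|s_{t+1}-\theta|+|s_{2t+1}-\theta|+\frac3{2m}.$$

Summing and applying the Cauchy–Schwarz inequality, we obtain

$$D:=1+m|S_n-R_n|\le8\sqrt{mQ}+7.$$

This also holds when $m=0$. By (6), $|s_{t+1}-R_n|\le D/t$ throughout the session. Therefore (29) yields

$$\sum_{t\le t_n}v_a(s_t)^2\le Ch^4(m+1)+Ch^2\sum_{t\ge1}\min(D/t,h)^2\le Ch^4(m+1)+Ch^3D.$$

The last expression is $O_p(1)$, because $\tau h^4\le1$ and $q\tau h^6\le1$. □

Part (a) and $U(0,1)$ give $t_1=O_p(q)$. We now apply the lemma successively. Each row below uses (b) or (c) to obtain $U(n,\cdot)$, and then (a) to bound the next end time.

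| Sessions | $n$ | Part | $\tau$ | $h$ | Conclusion | $t_{n+1}$ |
|---|---|---|---|---|---|---|
| general | 1 | (b) | $q$ | $q^{-1/5}$ | $U(1,q^{-2/5})$ | $O_p(q^{9/5})$ |
| general | 2 | (b) | $q^{9/5}$ | $q^{-11/25}$ | $U(2,q^{-22/25})$ | $O_p(q^{69/25})$ |
| steady | 1 | (c) | $0$ | $1$ | $U(1,1)$ | $O_p(q)$ |
| steady | 2 | (b) | $q$ | $q^{-1/5}$ | $U(2,q^{-2/5})$ | $O_p(q^{9/5})$ |
| steady | 3 | (c) | $q$ | $q^{-1/3}$ | $U(3,q^{-11/15})$ | $O_p(q^{37/15})$ |
| steady | 4 | (c) | $q^{9/5}$ | $q^{-7/15}$ | $U(4,q^{-6/5})$ | $O_p(q^{17/5})$ |

**Proof of Theorem 2(i).** Put $(k,\sigma_n)=(3,\nu_n)$ for general sessions and $(k,\sigma_n)=(5,\mu_n)$ for steady sessions. We have shown that, for a constant $C_1$,

$$EQ\le q\quad\Longrightarrow\quad P(t_n\le C_1q^{\sigma_n})\ge\tfrac12\qquad(n\le k). \tag{30}$$

For the linear problem put $(k,\sigma_n)=(0,n)$, for which (30) is trivial.

If $N\le k$, choose $q$ by $C_1q^{\sigma_N}=T/2$. Since $t_N=T$, (30) forces $EQ>q\ge cNT^{1/\sigma_N}$.

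If $N>k$, put $\rho=T^{1/\sigma_N}$ and $q=N\rho$. We want $EQ\ge cN\rho$, so we may assume $EQ\le q$. With probability at least $3/10$, both $\mathcal D$ and $t_k\le C_1q^{\sigma_k}$ hold. As $\sigma_N=\sigma_k+N-k$, on this event

$$\prod_{n=k+1}^N\frac{t_n+u}{t_{n-1}+u}\ge\frac{T}{Cq^{\sigma_k}}=\frac{\rho^{N-k}}{CN^{\sigma_k}}\ge(c_1\rho)^{N-k}.$$

The last step uses that $(CN^{\sigma_k})^{1/(N-k)}$ is bounded over $N>k$.

If $c_1\rho\ge2$, then (25) and the inequality of arithmetic and geometric means give

$$EQ\ge c(N-k)(c_1\rho-1)\ge c'N\rho.$$

If $c_1\rho<2$, then $N\rho\le C\log T$, and (26) gives the same conclusion.

In every case, (26) shows that the average loss is at least $cNT^{1/\sigma_N}$. Taking $G_0=s-\frac12$ and a fixed $\kappa$ proves (7).

**Proof of Theorem 2(ii).** For fixed $T$ and a fixed strategy, $L_T$ is continuous in $G$. Hence the sets

$$\mathcal U_m=\{G\in\mathcal U:\ L_T\le\omega_TNT^{1/\sigma_N}\text{ for all }T\ge m\}$$

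are closed in $\mathcal U$.

Suppose that $\mathcal U_m$ has an interior point $G_0$. For small $\kappa$, the prior (23) is supported in $\mathcal U_m$ for every $q$. Its average loss is at least $c(\kappa)NT^{1/\sigma_N}$ for all large $T$, which contradicts $\omega_T\to0$.

Thus every $\mathcal U_m$ is nowhere dense. By Baire's theorem, some $G\in\mathcal U$ belongs to none of them, and its curves (21) are the required pair. □
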